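\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\OMP}{\mathrm{OMP}_{T_0}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the sharp recovery condition for orthogonal matching pursuit with partial support information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns orthogonal matching pursuit (OMP) started from a prior support that contains $g$ indices of the support of a $k$-sparse signal and $b$ other indices. Ge and Chen proved that the restricted isometry condition
\[
\delta_{k+b+1}<\frac{1}{\sqrt{k-g+1}}
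\]
guarantees exact recovery in $k-g$ iterations, and that the bound is sharp. We give a proof whose core is one triangle inequality followed by the Cauchy--Schwarz inequality in $\R^2$. It needs neither the parametrized quadratic identity behind the earlier proofs nor a formula for the least squares solution. The same estimate gives their theorem on support recovery in noise. A single reflection gives both the sharpness of the bound and their necessary condition in the noisy case.
\end{abstract}

\section{Introduction}

Compressive sensing asks for a sparse vector $\bm{x}\in\R^n$ to be reconstructed from the measurements
\begin{equation}\label{model}
\bm{y}=\bm{Ax}+\bm{v},
\end{equation}
where the matrix $\bm{A}\in\R^{m\times n}$ is known and $\bm{v}\in\R^m$ is noise. A vector is $k$-sparse if it has at most $k$ nonzero entries. Recovery guarantees are often stated through the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}.

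\begin{defi}
The restricted isometry constant $\delta_k$ of $\bm{A}$ is the least $\delta\geq0$ such that
\[
(1-\delta)\|\bm{u}\|_2^2\leq\|\bm{Au}\|_2^2\leq(1+\delta)\|\bm{u}\|_2^2
\]
for every $k$-sparse vector $\bm{u}$.
\end{defi}

For the standard OMP algorithm without noise, Davenport and Wakin \cite{DW} showed that $\delta_{k+1}<1/(3\sqrt{k})$ ensures recovery in $k$ iterations. Mo and Shen \cite{MS} and Wang and Shim \cite{WS} relaxed this to $\delta_{k+1}<1/(\sqrt{k}+1)$. Mo \cite{M} reached $\delta_{k+1}<1/\sqrt{k+1}$, which is optimal by the examples in \cite{WZL,M}. Wen, Zhou, Wang, Tang and Mo \cite{WZWTM} carried this bound over to noisy measurements.

Sometimes an estimate $T_0$ of the support $T=\supp(\bm{x})$ is available in advance. We write
\begin{equation}\label{sizes}
|T|=k,\qquad |T\cap T_0|=g<k,\qquad |T_0\setminus T|=b.
\end{equation}
The algorithm $\OMP$ is OMP started from $T_0$. Herzet, Soussen, Idier and Gribonval \cite{HSIG} analyzed it by means of mutual coherence. Ge and Chen \cite{GC} proved that
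\begin{equation}\label{cond}
\delta_{k+b+1}<\frac{1}{\sqrt{k-g+1}}
\end{equation}
is a sharp condition for exact recovery in $k-g$ iterations. They also found sufficient and necessary conditions for recovering $T\setminus T_0$ in noise.

The proofs of the sharp bound that we know of, namely those in \cite{M,WZWTM,GC} and the one for generalized OMP in \cite{CG}, follow the method of Mo. It rests on the identity
\begin{equation}\label{mo}
\begin{split}
&\|\bm{A}(\bm{z}+\tau\bm{e}_j)\|_2^2-\|\bm{A}(\tau^2\bm{z}-\tau\bm{e}_j)\|_2^2\\
&\qquad=(1-\tau^4)\big(\|\bm{Az}\|_2^2\pm\sqrt{s}\,\langle\bm{Az},\bm{Ae}_j\rangle\big),
\qquad \tau=\pm\frac{\sqrt{s+1}-1}{\sqrt{s}},
\end{split}
\end{equation}
in which $s$ is the number of indices still to be found and $\bm{e}_j$ is the coordinate vector of a wrong index.

In this paper we prove the recovery theorems of \cite{GC}, with the same hypotheses and constants, by a more direct argument. Let $\bm{z}$ be the current error and let $\bm{h}$ be the vector of correlations from which OMP chooses. On the relevant coordinates, the RIP places $\bm{h}$ within distance $\delta_{k+b+1}\|\bm{z}\|_2$ of $\bm{z}$. A wrong choice forces that distance to be at least $\|\bm{z}\|_2/\sqrt{s+1}$. The latter fact does not involve $\bm{A}$, and its proof is the single chain \eqref{chain} below.

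The ingredients have precedents. Viewing $\bm{h}$ as an approximation of $\bm{z}$ is the signal proxy idea of Needell and Tropp \cite{NT}, and it is used entry by entry for OMP in \cite{DW}. In his analysis of hard thresholding pursuit, Foucart \cite{F} merges the errors on two disjoint index sets by $a+c\leq\sqrt{2}\sqrt{a^2+c^2}$ before applying the RIP. Lemma \ref{key} is a weighted form of that step. Our contribution is the observation that it yields the sharp constant for OMP.

Section \ref{sec2} fixes the notation and proves the lemma. Section \ref{sec3} proves the main theorem and its sharpness, and Section \ref{sec4} treats noise. Section \ref{sec5} compares the argument with the earlier ones.

\section{Notations and preliminaries}\label{sec2}

Let $[n]=\{1,\dots,n\}$. For $U\subseteq[n]$, the vector $\bm{u}_U$ and the matrix $\bm{A}_U$ consist of the entries of $\bm{u}$ and the columns of $\bm{A}$ indexed by $U$. A prime denotes the transpose, and $\|\cdot\|_2$ is the Euclidean norm of a vector or the operator norm of a matrix. With $T$ and $T_0$ as in \eqref{sizes}, we abbreviate
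\[
S=T\cup T_0,\qquad K=k-g,\qquad \delta=\delta_{k+b+1}.
\]
Thus $|S|=k+b$. If $|U|\leq k+b+1$, then by the definition of $\delta$ the symmetric matrix $\bm{A}_U'\bm{A}_U$ has its eigenvalues in $[1-\delta,1+\delta]$. Hence
\begin{equation}\label{rip}
\|\bm{A}_U'\bm{A}_U-\bm{I}\|_2\leq\delta,\qquad \|\bm{A}_U'\|_2\leq\sqrt{1+\delta}.
\end{equation}

Table 1 describes the algorithm. Ties may be broken in any way.

\begin{center}
Table 1: The $\OMP$ algorithm\\[4pt]
\begin{tabular}{lp{0.72\textwidth}}
\hline
\textbf{Input} & $\bm{y}$, $\bm{A}$, $T_0$ and a stopping rule.\\
\textbf{Initialize} & $t=0$ and $\Lambda_0=T_0$.\\
\hline
\textbf{Repeat} & 1. Let $\bm{x}^{(t)}$ minimize $\|\bm{y}-\bm{Au}\|_2$ over all $\bm{u}\in\R^n$ supported in $\Lambda_t$, and put $\bm{r}^{(t)}=\bm{y}-\bm{Ax}^{(t)}$.\\
& 2. If the stopping rule holds, output $\hat{\bm{x}}=\bm{x}^{(t)}$ and halt.\\
& 3. Choose $j_{t+1}\in[n]$ maximizing $|(\bm{A}'\bm{r}^{(t)})_j|$.\\
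& 4. Put $\Lambda_{t+1}=\Lambda_t\cup\{j_{t+1}\}$ and increase $t$ by one.\\
\hline
\end{tabular}
\end{center}

We use the notion of success from \cite{HSIG}.

\begin{defi}
Iteration $t+1$ is correct if $j_{t+1}\in T\setminus\Lambda_t$. The algorithm succeeds if its first $K$ iterations are correct, in which case $\Lambda_K=S$.
\end{defi}

Suppose that $0\leq t<K$ and that the first $t$ iterations are correct. Then $T_0\subseteq\Lambda_t\subseteq S$, and the set $S\setminus\Lambda_t=T\setminus\Lambda_t$ has $s=K-t\geq1$ elements. The error $\bm{z}=\bm{x}-\bm{x}^{(t)}$ and the correlation vector $\bm{h}=\bm{A}'\bm{r}^{(t)}=\bm{A}'(\bm{Az}+\bm{v})$ satisfy
\begin{equation}\label{state}
\supp(\bm{z})\subseteq S,\qquad
\bm{z}_{T\setminus\Lambda_t}=\bm{x}_{T\setminus\Lambda_t}\neq\bm{0},\qquad
\bm{h}_{\Lambda_t}=\bm{0}.
\end{equation}
The first two statements hold because $\bm{x}^{(t)}$ is supported in $\Lambda_t$. The third says that a least squares residual is orthogonal to the columns used in the fit.

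The only lemma we need concerns two vectors and no matrix.

\begin{lem}\label{key}
Let $\Lambda\subseteq S\subseteq[n]$ and $s=|S\setminus\Lambda|$. Let $\bm{z},\bm{h}\in\R^n$ satisfy $\supp(\bm{z})\subseteq S$ and $\bm{h}_\Lambda=\bm{0}$. If $|h_j|=\max_i|h_i|$ for some $j\notin S\setminus\Lambda$, then
\[
\|\bm{z}\|_2\leq\sqrt{s+1}\,\|(\bm{h}-\bm{z})_{S\cup\{j\}}\|_2.
\]
\end{lem}

\begin{proof}
If $j\in\Lambda$, then $\bm{h}=\bm{0}$ and the claim is trivial. So let $j\notin S$. The vector $\bm{h}_S$ has at most $s$ nonzero entries, each of magnitude at most $|h_j|$, so $\|\bm{h}_S\|_2\leq\sqrt{s}\,|h_j|$. The triangle inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{chain}
\|\bm{z}\|_2\leq\|(\bm{h}-\bm{z})_S\|_2+\sqrt{s}\,|h_j|
\leq\sqrt{s+1}\,\sqrt{\|(\bm{h}-\bm{z})_S\|_2^2+h_j^2}.
\end{equation}
Since $z_j=0$, the last square root equals $\|(\bm{h}-\bm{z})_{S\cup\{j\}}\|_2$.
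\end{proof}

\section{The sharp exact recovery condition in the noiseless case}\label{sec3}

Theorem \ref{main} is the main theorem of Ge and Chen \cite[Theorem 3.1]{GC}. For $T_0=\emptyset$ it is the theorem of Mo \cite{M}. Theorem \ref{sharp} shows that its hypothesis cannot be relaxed.

\begin{thm}\label{main}
Let $\bm{y}=\bm{Ax}$, and let $T=\supp(\bm{x})$ and $T_0$ satisfy \eqref{sizes}. If
\[
\delta_{k+b+1}<\frac{1}{\sqrt{k-g+1}},
\]
then $\OMP$, run for $k-g$ iterations, succeeds and returns $\bm{x}$.
\end{thm}

\begin{proof}
Suppose that the first $t<K$ iterations are correct, and take $s,\bm{z},\bm{h}$ as in \eqref{state}. Here $\bm{h}=\bm{A}'\bm{Az}$ and $\bm{z}\neq\bm{0}$. Put $U=S\cup\{j_{t+1}\}$. If iteration $t+1$ were not correct, Lemma \ref{key} with $\Lambda=\Lambda_t$ and \eqref{rip} would give
\[
\|\bm{z}\|_2\leq\sqrt{s+1}\,\|(\bm{A}_U'\bm{A}_U-\bm{I})\bm{z}_U\|_2
\leq\sqrt{K+1}\,\delta\,\|\bm{z}\|_2<\|\bm{z}\|_2,
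\]
which is absurd. By induction the algorithm succeeds, and $\Lambda_K=S$. The vector $\bm{x}$ is supported in $S$ and has zero residual, and $\bm{A}_S$ is injective because $\delta<1$. Therefore $\bm{x}^{(K)}=\bm{x}$.
\end{proof}

\begin{rem}
For $t<K$ we have $\bm{r}^{(t)}=\bm{Az}\neq\bm{0}$. The stopping rule $\bm{r}^{(t)}=\bm{0}$ therefore gives the same result without knowledge of $k$ or $g$.
\end{rem}

We turn to sharpness. The case $\delta=1/\sqrt{k-g+1}$ of the next statement is \cite[Theorem 3.2]{GC}.

\begin{thm}\label{sharp}
Let $0\leq g<k$ and $b\geq0$ be integers, and let $1/\sqrt{k-g+1}\leq\delta<1$. There are a matrix $\bm{A}$ with $\delta_{k+b+1}=\delta$, a signal $\bm{x}$ and a prior support $T_0$ satisfying \eqref{sizes}, such that $\OMP$ may fail to recover $\bm{x}$ from $\bm{y}=\bm{Ax}$ in $k-g$ iterations. If $\delta>1/\sqrt{k-g+1}$, it fails however ties are broken.
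\end{thm}

\begin{proof}
Let $n=k+b+1$, $T=[k]$ and $T_0=\{K+1,\dots,k+b\}$, so that $T\setminus T_0=[K]$. The distinct vectors
\[
\bm{u}=\bm{e}_1+\dots+\bm{e}_K,\qquad \bm{w}=\frac{K\bm{e}_n-\bm{u}}{\sqrt{K+1}}
\]
both have length $\sqrt{K}$. Hence the reflection $\bm{H}$ in the hyperplane $(\bm{u}-\bm{w})^\perp$ maps $\bm{u}$ to $\bm{w}$. It is symmetric with eigenvalues $\pm1$. For any $0\leq\delta<1$, the matrix $\bm{A}=(\bm{I}+\delta\bm{H})^{1/2}$ therefore has $\delta_{k+b+1}=\delta$, and
\begin{equation}\label{example}
\bm{A}'\bm{Au}=\bm{u}+\delta\bm{w}=p\,\bm{u}+q\,\bm{e}_n,\qquad
p=1-\frac{\delta}{\sqrt{K+1}},\quad q=\frac{K\delta}{\sqrt{K+1}}.
\end{equation}
Note that $p>0$, $q\geq0$ and $p-q=1-\sqrt{K+1}\,\delta$.

Take $\bm{x}=\bm{e}_1+\dots+\bm{e}_k$ and write $\bm{y}=\bm{A}(\bm{x}-\bm{u})+\bm{Au}$. The first term lies in the range of $\bm{A}_{T_0}$, and by \eqref{example} the second is orthogonal to that range. So $\bm{r}^{(0)}=\bm{Au}$ and $\bm{A}'\bm{r}^{(0)}=p\bm{u}+q\bm{e}_n$. If $\delta\geq1/\sqrt{K+1}$, then $q\geq p$, and the first iteration may choose $n\notin T$. It must do so if the inequality is strict. The other $K-1$ iterations cannot then supply all $K$ indices of $T\setminus T_0$.
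\end{proof}

\section{Recovery of the remainder support $T\setminus T_0$ in the noisy case}\label{sec4}

We now allow noise with $\|\bm{v}\|_2\leq\varepsilon$ in \eqref{model}, and we write
\[
\mu=\min_{i\in T\setminus T_0}|x_i|.
\]
The sufficient conditions come from Lemma \ref{key}, and the necessary one from \eqref{example}.

\subsection{Sufficient conditions}

The next two statements give \cite[Theorems 4.1 and 4.2]{GC}.

\begin{thm}\label{noisy}
Assume \eqref{model}, \eqref{sizes}, \eqref{cond}, $\|\bm{v}\|_2\leq\varepsilon$ and
\begin{equation}\label{mag}
\mu>\max\Big\{\frac{\sqrt{2(1+\delta)}\,\varepsilon}{1-\sqrt{k-g+1}\,\delta},\ \frac{2\varepsilon}{\sqrt{1-\delta}}\Big\}.
\end{equation}
Then $\OMP$ with the stopping rule $\|\bm{r}^{(t)}\|_2\leq\varepsilon$ performs exactly $k-g$ iterations, and the indices it selects are those of $T\setminus T_0$.
\end{thm}

\begin{proof}
Suppose that the first $t<K$ iterations are correct, and take $s,\bm{z},\bm{h}$ as in \eqref{state}. Then $\|\bm{z}\|_2\geq\sqrt{s}\,\mu$. The algorithm does not stop at this point, since
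\[
\|\bm{r}^{(t)}\|_2=\|\bm{Az}+\bm{v}\|_2\geq\sqrt{1-\delta}\,\mu-\varepsilon>\varepsilon.
\]
For $U=S\cup\{j_{t+1}\}$ we have $(\bm{h}-\bm{z})_U=(\bm{A}_U'\bm{A}_U-\bm{I})\bm{z}_U+\bm{A}_U'\bm{v}$. If iteration $t+1$ were not correct, Lemma \ref{key} and \eqref{rip} would give
\[
\|\bm{z}\|_2\leq\sqrt{s+1}\,\big(\delta\|\bm{z}\|_2+\sqrt{1+\delta}\,\varepsilon\big),
\]
and hence, as $\sqrt{s+1}\,\delta<1$,
\begin{equation}\label{step}
\mu\leq\frac{\|\bm{z}\|_2}{\sqrt{s}}\leq\frac{\sqrt{(1+1/s)(1+\delta)}\,\varepsilon}{1-\sqrt{s+1}\,\delta}.
\end{equation}
This contradicts \eqref{mag}, because $1\leq s\leq K$. By induction $\Lambda_K=S$. The minimality of $\bm{x}^{(K)}$ now gives $\|\bm{r}^{(K)}\|_2\leq\|\bm{y}-\bm{Ax}\|_2\leq\varepsilon$, so the algorithm stops.
\end{proof}

\begin{rem}
The proof shows that the first term in \eqref{mag} can be replaced by the maximum over $1\leq s\leq K$ of the right side of \eqref{step}. That maximum is strictly smaller whenever $K\geq2$ and $\delta,\varepsilon>0$.
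\end{rem}

\begin{thm}\label{error}
Under the hypotheses of Theorem \ref{noisy}, put $\eta=\varepsilon/\sqrt{1-\delta}$. The output satisfies $\|\bm{x}-\hat{\bm{x}}\|_2\leq\eta$. In particular, $|\hat{x}_i|\leq\eta$ for $i\in T_0\setminus T$, and $|\hat{x}_i|>\eta$ for every $i\in T$ with $|x_i|>2\eta$.
\end{thm}

\begin{proof}
Since $\Lambda_K=S$, the two terms in $\bm{v}=\bm{r}^{(K)}+\bm{A}(\hat{\bm{x}}-\bm{x})$ are orthogonal. Thus
\[
\sqrt{1-\delta}\,\|\hat{\bm{x}}-\bm{x}\|_2\leq\|\bm{A}(\hat{\bm{x}}-\bm{x})\|_2\leq\|\bm{v}\|_2\leq\varepsilon.
\]
The remaining claims follow from $|\hat{x}_i-x_i|\leq\eta$.
\end{proof}

\subsection{A necessary condition}

Under \eqref{cond}, a lower bound on $\mu$ can guarantee success for all admissible $\bm{A}$, $\bm{x}$ and $\bm{v}$ only if it implies
\[
\mu>\frac{\sqrt{1-\delta}\,\varepsilon}{1-\sqrt{k-g+1}\,\delta}.
\]
This worst-case statement is what is proved in \cite[Theorem 4.3]{GC}, following \cite{WZWTM}. It is a consequence of the next theorem.

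\begin{thm}\label{necessary}
Let $0\leq g<k$ and $b\geq0$ be integers. Let $0\leq\delta<1$, $\varepsilon\geq0$ and $\theta>0$ satisfy
\[
(1-\sqrt{k-g+1}\,\delta)\,\theta\leq\sqrt{1-\delta}\,\varepsilon.
\]
There is an instance of \eqref{model} and \eqref{sizes} with $\delta_{k+b+1}=\delta$, $\|\bm{v}\|_2\leq\varepsilon$ and $\mu=\theta$, on which $\OMP$ may fail to recover $T\setminus T_0$ in $k-g$ iterations.
\end{thm}

\begin{proof}
Keep $\bm{A}$, $T_0$ and $\bm{u}$ from the proof of Theorem \ref{sharp}, and take
\[
\bm{x}=\theta(\bm{e}_1+\dots+\bm{e}_k),\qquad \bm{v}=\sqrt{1-\delta}\,\varepsilon\,\bm{A}^{-1}\bm{e}_n.
\]
The matrix $\bm{A}$ is symmetric with eigenvalues at least $\sqrt{1-\delta}$, so $\|\bm{v}\|_2\leq\varepsilon$. By \eqref{example},
\[
\bm{A}'(\theta\bm{Au}+\bm{v})=\theta p\,\bm{u}+(\theta q+\sqrt{1-\delta}\,\varepsilon)\,\bm{e}_n.
\]
This vector vanishes on $T_0$, so $\bm{r}^{(0)}=\theta\bm{Au}+\bm{v}$ as before. The hypothesis says that $\theta p\leq\theta q+\sqrt{1-\delta}\,\varepsilon$. Hence the first iteration may choose $n\notin T$.
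\end{proof}

\begin{rem}
Up to the sign of the last coordinate, $\bm{I}+\delta\bm{H}$ is the Gram matrix that \cite[Theorem 4.3]{GC}, adapting \cite{WZWTM}, builds from an explicit orthonormal eigenbasis. Describing it by a reflection removes that computation. It also makes the separate example and the determinant in \cite[Theorem 3.2]{GC} unnecessary.
\end{rem}

\section{Discussion}\label{sec5}

We close by comparing the proof of Theorem \ref{main} with its predecessors. Let $\bm{v}=\bm{0}$, take $s,\bm{z},\bm{h}$ as in \eqref{state}, fix $j\notin S$, and put
\[
a=\|(\bm{h}-\bm{z})_S\|_2,\qquad \alpha=\max_{i\in T\setminus\Lambda_t}|h_i|,\qquad \beta=|h_j|.
\]

The shortest earlier proof that we know is Mo's \cite{M}, for $T_0=\emptyset$. It bounds $\alpha$ from below in terms of $\|\bm{Az}\|_2^2$, introduces $\tau$, and verifies \eqref{mo}. It then applies the RIP to two auxiliary vectors, for each sign of $h_j$, and simplifies the resulting expression in $\tau$. The extension in \cite{GC} also expands the residual with pseudo-inverses. Our proof replaces all these steps by \eqref{chain} and one application of \eqref{rip} to the error itself. Both arguments draw on the same information about $\bm{A}$, since \eqref{mo} is a polarization of $\langle\bm{Az},\bm{A}(\bm{z}\pm\sqrt{s}\,\bm{e}_j)\rangle$. In \eqref{chain}, however, no parameter, sign or auxiliary vector has to be found.

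The argument also explains the constant. Choosing $j$ forces $\|\bm{z}\|_2\leq a+\sqrt{s}\,\beta$. The separate bounds $a\leq\delta\|\bm{z}\|_2$ and $\beta\leq\delta\|\bm{z}\|_2$ exclude this when $\delta<1/(\sqrt{s}+1)$, which is the older threshold of \cite{MS,WS}. But $a$ and $\beta$ are the lengths of disjoint pieces of one vector, so in fact $a^2+\beta^2\leq\delta^2\|\bm{z}\|_2^2$. The passage from $\sqrt{s}+1$ to $\sqrt{s+1}$ is just the passage from the $\ell_1$ norm to the $\ell_2$ norm of $(1,\sqrt{s})$.

Finally, no quantitative information is lost. Without any assumption on which entry of $\bm{h}$ is largest, the same two inequalities give
\[
\|\bm{z}\|_2\leq a+\sqrt{s}\,\alpha
=(a+\sqrt{s}\,\beta)+\sqrt{s}\,(\alpha-\beta)
\leq\sqrt{s+1}\,\delta\|\bm{z}\|_2+\sqrt{s}\,(\alpha-\beta).
\]
Thus $\alpha-\beta\geq(1-\sqrt{s+1}\,\delta)\|\bm{z}\|_2/\sqrt{s}$, which is the key lemma of \cite[Section 2]{GC}.

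\end{document}
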